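# Blind Spots: The Cost of Per-Candidate Honesty under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private report can be honest one candidate at a time, so that each unsupported statement is rarely emitted. It can also be honest as a whole, so that it rarely contains any unsupported statement. The first contract needs no union bound and appears to be cheaper. We show that in the worst case it is not. For $m$ statements, $N$ record types and $n$ records, with $m$ and $N$ polynomially larger than $\varepsilon n$, the optimal per-candidate margin under pure differential privacy is

$$\Theta\Big(\sqrt{\frac{\log m\,\log N}{\varepsilon n}}\Big),$$

which is also the whole-report margin. Under approximate privacy the two margins agree up to a factor $(\log\log m)^{1/4+o(1)}$. Below the optimal margin, certification fails completely. There are instances on which almost every statement is well supported, yet no honest private mechanism emits noticeably more statements than a coin that ignores the data. As a consequence, the optimal lower bounds for private query release, previously known for simultaneous accuracy, hold for the expected error of individual queries, with the same small loss under approximate privacy.

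## 1 Introduction

Reports about sensitive data consist of statements, and a reader needs to know whether the data support them. The PrivCert framework of Takahashi and Hiraoka [1] turns this need into a contract for differentially private (DP) mechanisms. A statement supported by less than a $\theta$ fraction of the records may be emitted with probability at most $\beta$. Coverage is measured by a margin $w$: statements with support at least $\theta+w$ should usually be emitted.

That contract applies to each candidate separately. Its authors also obtain a whole-report guarantee through a union bound, and they adopt the per-candidate version because it has better coverage. Their lower bound for $m$ statements assumes that records realize all $2^m$ support patterns. A matcher with bounded input length realizes a bounded number $N$ of patterns, however many statements are proposed.

When $N\ll 2^m$, the known results suggest that the choice of contract should matter. Estimating all supports simultaneously takes a number of records proportional to $\log m$. Estimating them well on average takes a number independent of $m$. Without privacy, per-candidate certification behaves like the second task, since $O(w^{-2})$ sampled records suffice for every $m$. We therefore ask: *does giving up whole-report honesty remove the factor $\log m$?*

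It does not. Rare unsupported statements can form a *blind spot*, in which no private output distinguishes them from typical statements. An honest mechanism must suppress the rare statements, so it also suppresses the typical ones.

**Contributions.**

1. We construct blind spots at the whole-report margin under pure DP, and within a factor $(\log\log m)^{1/4+o(1)}$ of it under approximate DP. Under pure DP, a random support model has one (Section 4.1).
2. We deduce the optimal per-candidate margin and the optimal per-query error of private query release, up to constants under pure DP and up to the same factor otherwise (Section 4.2).
3. We show that with up to $c\log m\log N/\varepsilon$ records, private outputs can fail to distinguish statements supported by every record from statements supported by none (Section 4.3).

All three results come from one construction, described in Section 5.

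## 2 Related Work

**Private certification.** The framework, the single-statement frontier and the bound $w=\Omega(m/(\varepsilon n))$ for $N=2^m$ are from [1]. Its limit on implicit evidence (Theorem 1 there) is informative for datasets about $1/\varepsilon$ records apart. Our limits hold for much larger differences in support.

**Simultaneous accuracy.** Hardt [12] proved the optimal pure-DP lower bound on maximum error. Bun, Ullman and Vadhan [4] treated approximate DP, and Lyu and Talwar [16] obtained the optimal dependence on $\delta$. The matching upper bounds are private multiplicative weights [13] and, for pure DP, the mechanisms of Fitzsimons [10] and Zou [22].

These lower bounds are the closest earlier results, but their arguments do not extend to the per-candidate contract. A packing proof shows that an accurate output carries much information about the data. However, a sample of $O(w^{-2}\log N)$ bits already meets the per-candidate contract. At constant accuracy, the composed instances of [4] ask for sums within a column of a table with about $\log m$ rows and $\log N$ columns. Adding Gaussian noise to that table answers each query from a number of records proportional to only $\sqrt{\log m}$.

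**Average and per-query accuracy.** The optimal rates for error averaged over queries do not grow with $m$ [18, 19]. Balcer and Vadhan [2] compare per-query and simultaneous accuracy for histograms, and prove a per-query lower bound for mechanisms with sparse output. For unrestricted queries, [7, 11, 21] remove the union-bound loss by improving the mechanism. We know of no earlier per-query lower bound that matches the simultaneous rate when $N\ll2^m$.

**Techniques.** Random queries on repeated records appear in packing bounds [8, 18], and repetition is a standard way to expose the dependence on $\delta$ [21]. We use the second-moment method for planted distributions [14], block sources [6], hypercontractivity [3], and a sampling step in the manner of Newman [17]. Our hiding condition is a form of approximate max-information [20]. We verify it with the score identity of fingerprinting arguments [5, 16] and the entropy method [15].

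## 3 Per-Candidate and Whole-Report Contracts

**Support models.** A support model consists of a set $\mathcal X$ of at most $N$ record types and predicates $\sigma_1,\dots,\sigma_m:\mathcal X\to\{0,1\}$. The support of statement $j$ in $R\in\mathcal X^n$ is

$$f_j(R)=\frac1n\sum_{x\in R}\sigma_j(x).$$

A mechanism outputs a set $O\subseteq[m]$ of emitted statements. Privacy is $(\varepsilon,\delta)$-DP under replacement of one record. Logarithms are natural.

**Contracts.** A mechanism meets the *per-candidate contract* with margin $w$ if, for all $R$ and $j$,

$$f_j(R)<\theta\ \Rightarrow\ \Pr[j\in O]\le\beta,\qquad f_j(R)\ge\theta+w\ \Rightarrow\ \Pr[j\in O]\ge1-\beta .$$

This is fine-grained certification in the sense of [1]. The first implication alone is *$\beta$-honesty*. The *whole-report contract* requires, for all $R$,

$$\Pr\big[\{j:f_j(R)\ge\theta+w\}\subseteq O\subseteq\{j:f_j(R)\ge\theta\}\big]\ge1-\beta .$$

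Let $w_{\rm each}\le w_{\rm all}$ be the infima of the margins that DP mechanisms achieve under these contracts, each maximized over support models.

**Parameter regime.** Fix $\theta,\gamma\in(0,1)$ and $\beta\in(0,1/2)$. Define

$$L=\min\{\log N,\log(1/\delta)\},\qquad \Lambda=\sqrt{L\log N},\qquad w_*=\sqrt{\frac{\Lambda\log m}{\varepsilon n}} .$$

Thus $L=\Lambda=\log N$ whenever $\delta\le1/N$, which includes pure DP. Unless stated otherwise, we assume $n,N\ge2$ and

$$0<\varepsilon\le1,\qquad 0\le\delta\le n^{-3},\qquad \Lambda\log m\ \le\ \varepsilon n\ \le\ \min\Big\{\frac{N^{1-\gamma}}{\log m},\ \frac{m^{1-\gamma}}{\log N}\Big\}. \tag{1}$$

The lower bound on $\varepsilon n$ says only that $w_*\le1$. An example is $\varepsilon=1$ and $m=N=n^2$.

Throughout, $m$ is sufficiently large, and $o(1)$ tends to zero as $m\to\infty$, uniformly in $n,N,\varepsilon,\delta$. Condition (1) forces $n,N,L\to\infty$ as well. Positive constants $c,C$ depend only on $\theta,\gamma,\beta$ and may change between uses.

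## 4 Privacy Limits on Per-Candidate Certification

We first state the obstruction and then derive its consequences. Proofs are in Appendix A.

### 4.1 Blind Spots

Let $J$ be a uniformly proposed statement. A support model has a *$(w,\eta)$-blind spot* if there are a random dataset $R$, independent of $J$, and an event $\mathcal E$ of positive probability such that:

1. $\Pr[f_J(R)\ge\theta+w]\ge1-\eta$;
2. $f_J(R)<\theta$ whenever $\mathcal E$ occurs;
3. every $(\varepsilon,\delta)$-DP mechanism, run on $R$ with fresh randomness, satisfies
$$\big|\Pr[J\in O\mid\mathcal E]-\Pr[J\in O]\big|\le\eta .$$

Condition 3 also covers numerical certificates, free text and synthetic data. Any rule by which a reader accepts statements from such an output is post-processing, so it defines a private set $O$.

In the *random support model*, one record type supports every statement and one supports none. The remaining $m(N-2)$ values $\sigma_j(x)$ are independent fair bits.

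**Theorem 1 (Blind spots in random models).** With probability $1-o(1)$, the random support model has a $(w,o(1))$-blind spot with

$$w=c\sqrt{\frac{L\log m}{\varepsilon n}},\qquad \mathcal E=\{f_J(R)<\theta\}.$$

In particular, $w=cw_*$ when $\delta\le1/N$.

In the terminology of [1], every private mechanism on this instance has the same UnsupportedEmit and EmitRate up to $o(1)$, when both are pooled over datasets.

For larger $\delta$, random workloads are known to be easier than worst-case ones [16]. We therefore use a structured model. Put

$$\rho=\begin{cases}1,&\delta\le1/N,\\ (\log\log m\cdot\log\log\log m)^{1/4},&\delta>1/N.\end{cases}$$

**Theorem 2 (Blind spots under approximate DP).** Some support model has a $(cw_*/\rho,\,o(1))$-blind spot.

### 4.2 Coverage and the Optimal Margin

Emitting each statement with probability $\beta$ is honest and uses no data. In a blind spot, this is essentially the best honest mechanism.

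**Corollary 1 (Collapse of coverage).** In the model of Theorem 2, every $\beta$-honest $(\varepsilon,\delta)$-DP mechanism has a dataset on which a $1-o(1)$ fraction of the statements have support at least $\theta+cw_*/\rho$, and yet

$$\mathbb E|O|/m\le\beta+o(1).$$

**Corollary 2 (Optimal per-candidate margin).** We have

$$c\,w_*/\rho\ \le\ w_{\rm each}\ \le\ w_{\rm all}\ \le\ C\,w_* .$$

Moreover, in the model of Theorem 2, every $(\varepsilon,\delta)$-DP estimator $(\hat f_1,\dots,\hat f_m)$ satisfies

$$\max_R\ \max_j\ \mathbb E\,|\hat f_j-f_j(R)|\ \ge\ c\,w_*/\rho .$$

The upper bound follows from [10, 13]. The lower bounds are new: those of [4, 12, 16] concern $\max_j|\hat f_j-f_j(R)|$, whereas here the maximum over $j$ is outside the expectation.

### 4.3 Global Limits of Implicit Evidence

On somewhat smaller datasets, even the largest possible difference in support leaves no trace. The next statement does not assume (1).

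**Corollary 3 (Support zero versus support one).** Let $0<\varepsilon\le1$, $\log^2m\le N^{1-\gamma}$, $\log m\log N\le m^{1-\gamma}$ and $1\le n\le c\log m\log N/\varepsilon$. With probability $1-o(1)$, the random support model admits a random dataset $R$ for which every $\varepsilon$-DP mechanism satisfies

$$\big|\Pr[J\in O\mid f_J(R)=1]-\Pr[J\in O\mid f_J(R)=0]\big|=o(1),$$

and both conditioning events have positive probability.

## 5 A Canonical Hard Instance: Hidden Clusters

The dataset consists of many clusters, each slightly too small for a private mechanism to locate. A statement takes an independent random sign on each cluster. It is unsupported when unusually many of these signs are negative. Proofs are in Appendix B.

### 5.1 Construction

Set

$$\theta_0=\min\{\theta,1-\theta\},\qquad a=\frac{\gamma\theta_0}{64},\qquad B=\lfloor a\log m\rfloor,\qquad g=\Big\lfloor\frac{aL}{\varepsilon}\Big\rfloor,\qquad \delta_g=ge^{g\varepsilon}\delta .$$

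By group privacy, replacing $g$ records is $(g\varepsilon,\delta_g)$-private. For large $m$,

$$g\varepsilon\ge aL/2\ge1,\qquad e^{g\varepsilon}\le N^a,\qquad \delta_g\le g\,\delta^{1-a}. \tag{2}$$

**Cluster schemes.** A scheme consists of a finite set $Z$, a random *cluster* $(z,x_1,\dots,x_t)\in Z^{t+1}$, and an independent random *feature* $h:Z\to\{\pm1\}$. We require three properties:

- the center $z$ is uniform on $Z$;
- $h$ and $-h$ have the same law;
- $\mathbb E[h(x_l)\mid h,z]=\alpha h(z)$ for all $l$, for a fixed $\alpha\in[1/2,1]$.

**Model and dataset.** Let $T=tg$ and $k=\lfloor\theta_0n/T\rfloor$. The record types are $[k]\times Z$, together with a type that supports everything and a type that supports nothing. Draw independent features $h_{ji}$ for $j\in[m]$ and $i\in[k]$, and set

$$\sigma_j(i,x)=\tfrac12\big(1+h_{ji}(x)\big).$$

The features are public, so the mechanism may depend on them.

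To form $R$, draw $k$ independent clusters $(z_i,x_{i1},\dots,x_{it})$ and include $g$ copies of every $(i,x_{il})$. Fill the remaining positions with the two constant types, in a proportion that puts typical supports slightly above $\theta$. Write

$$u=\big(h_{J1}(z_1),\dots,h_{Jk}(z_k)\big)\in\{\pm1\}^k .$$

### 5.2 From Hiding to Blind Spots

Two quantities control the analysis. A scheme is *$(b,\zeta)$-hiding* if every finite-valued randomized function $Y$ of $(x_1,\dots,x_t)$ that is $(g\varepsilon,\delta_g)$-DP satisfies

$$\Pr\big[P(z\mid Y)>e^b/|Z|\big]\le\zeta .$$

Here $P(z\mid Y)$ is the posterior probability of the true center.

The *overlap* of the scheme is

$$\kappa(b)=\max_{z',\nu}\sum_{z\in Z}\nu(z)\,|K(z,z')|,\qquad K(z,z')=\mathbb E_h[h(z)h(z')],$$

where $\nu\ge0$ has total mass at most $1$ and entries at most $e^b/|Z|$. It bounds the feature correlation between a fixed center and a center drawn from a diffuse posterior.

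Condition on $z_{<i}$ and regard all clusters other than $i$ as internal randomness of the mechanism. Its output is then a $(g\varepsilon,\delta_g)$-DP function of $(x_{i1},\dots,x_{it})$. Hiding therefore gives

$$\Pr\big[P(z_i\mid O,z_{<i})>e^b/|Z|\big]\le\zeta\qquad\text{for every }i. \tag{3}$$

**Lemma 1 (Rare sign patterns are invisible).** Let $k$ be any positive integer with $k\log|Z|\le m^{1-\gamma}$. Fix $\mathcal A\subseteq\{\pm1\}^k$ of density at least $m^{-\gamma/16}$, and put $\xi=m^{-\gamma/8}$. With probability $1-o(1)$ over the features, $\Pr[u\in\mathcal A]>0$ and every mechanism satisfying (3) obeys

$$\big|\Pr[J\in O\mid u\in\mathcal A]-\Pr[J\in O]\big|\le\sqrt{m^{\kappa(b)}-1+3\xi+2k\zeta}+2k\zeta+\xi .$$

The output may carry about $kb$ nats of information in total, far more than a non-private certifier needs. The lemma uses the fact that privacy prevents this information from being concentrated on a few clusters.

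**Proposition 1 (Reduction).** Suppose a $(b,\zeta)$-hiding scheme satisfies

$$T\le\Lambda/\varepsilon,\qquad k|Z|+2\le N,\qquad \kappa(b)\log m=o(1),\qquad k\zeta=o(1).$$

With probability $1-o(1)$, the resulting model has a $(w,o(1))$-blind spot with $w\ge c\sqrt{T\log m/n}$. If $x_l=z$ for all $l$, one may take $\mathcal E=\{f_J(R)<\theta\}$.

It remains to hide clusters of size $T$ close to $\Lambda/\varepsilon$.

### 5.3 Two Schemes

**Point scheme.** Take $t=1$ and $x_1=z$, and let $h$ be a uniformly random function.

**Lemma 2.** With $e^b=2e^{g\varepsilon}$, the point scheme is $(b,2\delta_g)$-hiding and has $\kappa(b)\le e^b/|Z|$.

An approximate-DP mechanism can publish a record that is repeated much more than $\log(1/\delta)/\varepsilon$ times. Larger clusters must therefore contain distinct records that still tend to agree on the feature.

**Parity scheme.** Let $r$ divide $d$, and put

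$$H=\sqrt{2\log(8r)},\qquad \lambda=96\,rH^2,\qquad \pi=\Big(1-\frac1{8r}\Big)\mathrm{Unif}\{-H,H\}+\frac1{8r}\,\mathrm{Unif}[-H,H].$$

Take $Z=\{\pm1\}^d$. Draw $\omega\sim\pi^{\otimes d}$ and independent $G_1,\dots,G_t\sim\mathcal N(0,I_d)$, and set

$$z=\operatorname{sign}(\omega),\qquad x_l=\operatorname{sign}(\omega+G_l).$$

Split the coordinates into $r$ equal groups. The feature $h(x)$ is a uniform sign times the product of $r$ coordinates of $x$, one chosen uniformly from each group.

**Lemma 3.** Suppose $L=\log(1/\delta)\ge1$, $d\ge256\lambda L$ and $t=\lfloor\sqrt{d/(256\lambda L)}\rfloor$. Then the parity scheme is a cluster scheme, it is $(d/16,\,22d\delta_g)$-hiding, and $\kappa(d/16)\le2^{1-r}$.

Making the overlap $o(1/\log m)$ calls for $r$ of order $\log\log m$. This is the source of the factor $\rho$.

## 6 Discussion and Limitations

**Where the weaker contract helps.** Adding Laplace noise to the $N$ histogram counts estimates each support with standard deviation at most $\sqrt{8N}/(\varepsilon n)$, for every $m$. At $N\approx\varepsilon n\log m$, this gives a per-candidate margin $o(w_*)$. So under pure DP the condition on $N$ in (1) cannot be relaxed to $\gamma=0$.

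**What remains open.** We have not removed $\rho$ for all $\delta$. Theorem 1 is tight up to constants whenever $N\le(1/\delta)^{O(1)}$. For larger $N$, a per-candidate saving of at most $O(\rho)$ remains possible.

**Scope.** The results are asymptotic and concern worst-case or random support models. The constants are not optimized. A particular matcher, or a short candidate list such as those tested in [1], can still benefit from the weaker contract.

## 7 Conclusion

The factor $\log m$ in private reporting remains when no simultaneous guarantee is requested. It is the price of being honest about unsupported statements that form a polynomially small fraction of the candidates. Under pure DP, in the worst case and throughout regime (1), deciding each statement with constant confidence is as hard as estimating all supports at once.

## Appendix A. Proofs for Section 4

For every scheme, (1) and (2) give

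$$k\le n/g\le\varepsilon n\le N^{1-\gamma}/\log m. \tag{4}$$

Note also that a blind spot remains one when $w$ is decreased.

### A.1 Proof of Theorem 1

Use the point scheme with $|Z|=\lfloor(N-2)/k\rfloor$, which is at least $N/(2k)$ by (4). The resulting model is the random support model restricted to $k|Z|+2$ of its types. Any mechanism for the full model restricts to these types.

Here $T=g$, so $aL/(2\varepsilon)\le T\le L/\varepsilon\le\Lambda/\varepsilon$. By Lemma 2, (2) and (4),

$$\kappa(b)\log m\le\frac{4N^ak\log m}{N}\le4N^{a-\gamma}=o(1),\qquad k\zeta\le2kg\,\delta^{1-a}\le2n^{-2+3a}=o(1).$$

Proposition 1 now gives the theorem. ∎

### A.2 Proof of Theorem 2

If $\delta\le1/N$, apply Theorem 1. Otherwise $L=\log(1/\delta)$. Let $r=\lceil2\log_2\log m\rceil$, so that $\lambda=192\,r\log(8r)=\Theta(\rho^4)$.

If $\gamma\log N<512\lambda L$, then $L\ge c\Lambda/\sqrt\lambda$, and Theorem 1 again suffices.

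In the remaining case, use the parity scheme with

$$d=r\lfloor\gamma\log N/r\rfloor\ \ge\ \tfrac12\gamma\log N\ \ge\ 256\lambda L$$

and with $t$ as in Lemma 3. Then $\frac1{32}\sqrt{d/(\lambda L)}\le t\le\sqrt{(\log N)/L}$, so

$$\frac{c\Lambda}{\varepsilon\sqrt\lambda}\le T\le\frac\Lambda\varepsilon .$$

We check the other three hypotheses of Proposition 1.

- By (4), $k2^d+2\le N^{1-\gamma+\gamma\log2}+2\le N$.
- By Lemma 3, $\kappa(d/16)\log m\le2/\log m$.
- We have $kg\le n/t$ and $d/t\le32\sqrt{\lambda dL}\le32\sqrt\lambda\,\Lambda\le\Lambda\log m\le n$. Hence $k\zeta\le22\,kgd\,\delta^{1-a}\le22\,n^{-1+3a}=o(1)$.

The proposition gives $w\ge c\sqrt{T\log m/n}\ge cw_*/\rho$. ∎

### A.3 Proofs of Corollaries 1 and 2

**Coverage.** Let $w=cw_*/\rho$ be the margin in Theorem 2. Honesty and condition 2 give $\Pr[J\in O\mid\mathcal E]\le\beta$. Condition 3 then gives

$$\mathbb E|O|/m=\Pr[J\in O]\le\beta+\eta,\qquad \eta=o(1). \tag{5}$$

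By condition 1 and Markov's inequality, with probability at least $1-\sqrt\eta$ over $R$, at least a $1-\sqrt\eta$ fraction of the statements have support at least $\theta+w$. One such dataset has $\mathbb E|O|/m\le(\beta+\eta)/(1-\sqrt\eta)$. This proves Corollary 1.

**Lower bounds.** The per-candidate contract with margin $w$ would imply $\Pr[J\in O]\ge(1-\beta)(1-\eta)$. Since $\beta<1/2$, this contradicts (5).

Now suppose that an estimator has expected error at most $w/8$ for all $R$ and $j$. Emit $j$ when $\hat f_j\ge\theta+w/2$. By Markov's inequality, this meets the contract with $\beta=1/4$, which we have just ruled out.

**Upper bound.** We use two known results, both valid for every support model.

- For $\delta\le1/N$, Theorem 1.1 of [10] gives an $\varepsilon$-DP estimator with expected maximum error at most $129e\sqrt{\log(2N)\log(2m)/(\varepsilon n)}$.
- For $\delta>1/N$, use private multiplicative weights [13]. With $I$ rounds, each $\varepsilon_0$-DP, its expected maximum error is $O\big(\sqrt{\log N/I}+\log m/(\varepsilon_0n)\big)$; see [10, Proposition 3.2]. Take $I=\lceil\log N/w_*^2\rceil$ and $\varepsilon_0=\varepsilon/\sqrt{8IL}$. The result is $(\varepsilon,\delta)$-DP by advanced composition [9].

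In both cases the expected maximum error is at most $C_0w_*$ for an absolute constant $C_0$. By Markov's inequality, thresholding at $\theta+C_0w_*/\beta$ meets the whole-report contract with margin $2C_0w_*/\beta$. ∎

### A.4 Proof of Corollary 3

Define $a,B,g$ with $\theta=1/2$ and $\delta=0$. The hypotheses force $N\to\infty$, so (2) holds. For small enough $c$ we have $n\le Bg$.

Take $k=\min\{n,B\}$ point clusters with $|Z|=\lfloor(N-2)/k\rfloor$. Give them sizes between $1$ and $g$ that sum to $n$, and use no constant records. Lemma 2 gives (3) with $\zeta=0$, and

$$\kappa(b)\log m\le4N^{a-1}\log^2m\le4N^{a-\gamma}=o(1).$$

Also $k\log|Z|\le\log m\log N\le m^{1-\gamma}$.

The events $f_J(R)=1$ and $f_J(R)=0$ say that $u$ is the all-plus and the all-minus vector, respectively. Each of these singletons has density $2^{-k}\ge m^{-\gamma/16}$. By Lemma 1, both conditional emission probabilities are within $o(1)$ of $\Pr[J\in O]$. ∎

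## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 1

Write $\kappa=\kappa(b)\le1$ and $\mathbf z=(z_1,\dots,z_k)$. Let $M=2^k/|\mathcal A|\le m^{\gamma/16}$ and $F=M\mathbf 1_{\mathcal A}$, so that $F$ has mean $1$ on the cube. Define

$$F_j(\mathbf z)=F\big(h_{j1}(z_1),\dots,h_{jk}(z_k)\big).$$

**Fixing the features.** The features are independent and symmetric. Expanding $F$ in the Fourier basis therefore gives $\mathbb E_hF_j(\mathbf z)=1$ and

$$\Gamma(\mathbf z,\mathbf z'):=\mathbb E_h\big[F_j(\mathbf z)F_j(\mathbf z')\big]=\sum_{S\subseteq[k]}\hat F(S)^2\prod_{i\in S}K(z_i,z_i').$$

By Hoeffding's inequality, the bounds

$$\Big|\frac1m\sum_jF_j(\mathbf z)-1\Big|\le\xi,\qquad \frac1m\sum_jF_j(\mathbf z)F_j(\mathbf z')\le\Gamma(\mathbf z,\mathbf z')+\xi \tag{6}$$

hold for all $\mathbf z,\mathbf z'\in Z^k$, except with probability at most

$$3|Z|^{2k}e^{-2m\xi^2/M^4}\le3\exp\big(2m^{1-\gamma}-2m^{1-\gamma/2}\big)=o(1).$$

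Fix features satisfying (6). This condition does not involve the mechanism, and it implies $\Pr[u\in\mathcal A]\ge(1-\xi)/M>0$.

**Truncating the posterior.** Let $\mathcal G$ be the event that $P(z_i\mid O,z_{<i})\le e^b/|Z|$ for all $i$. It is determined by $(O,\mathbf z)$, and (3) gives $\Pr[\mathcal G^c]\le k\zeta$. For each possible output $o$, define

$$\nu_o(\mathbf z)=P(\mathbf z\mid o)\,\mathbf 1_{\mathcal G}(o,\mathbf z),\qquad W_j(o)=\sum_{\mathbf z}\nu_o(\mathbf z)F_j(\mathbf z).$$

By the chain rule, $\nu_o(\mathbf z)=\prod_i\nu_{o,i}(z_i\mid z_{<i})$, where each factor has total mass at most $1$ and entries at most $e^b/|Z|$. Summing over $z_k$, then $z_{k-1}$, and so on, gives

$$\sum_{\mathbf z}\nu_o(\mathbf z)\prod_{i\in S}|K(z_i,z_i')|\le\kappa^{|S|}\qquad\text{for all }S\text{ and }\mathbf z' . \tag{7}$$

**Second moment.** The hypercontractive inequality [3] states that, for $\kappa\in[0,1]$,

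$$\sum_S\kappa^{|S|}\hat F(S)^2\le\big(\mathbb E|F|^{1+\kappa}\big)^{2/(1+\kappa)}.$$

Here $\mathbb EF^{1+\kappa}=M^\kappa$, so the right side is at most $M^{2\kappa}\le m^\kappa$. Combining this with (6) and (7),

$$\frac1m\sum_jW_j(o)^2\le\xi+\sum_{\mathbf z,\mathbf z'}\nu_o(\mathbf z)\nu_o(\mathbf z')\Gamma(\mathbf z,\mathbf z')\le\xi+m^\kappa .$$

Since $J$ is independent of $(O,\mathbf z)$, (6) also gives $\mathbb EW_J(O)=\mathbb E[\mathbf 1_{\mathcal G}F_J(\mathbf z)]\ge1-k\zeta-\xi$. Hence

$$\mathbb E\big(W_J(O)-1\big)^2\le m^\kappa-1+3\xi+2k\zeta . \tag{8}$$

**Comparing emission probabilities.** Consider the four numbers

$$\Pr[J\in O\mid u\in\mathcal A],\qquad \mathbb E[\mathbf 1_{J\in O}F_J(\mathbf z)],\qquad \mathbb E[\mathbf 1_{J\in O}W_J(O)],\qquad \Pr[J\in O].$$

The second is the first multiplied by $\mathbb EF_J(\mathbf z)\in[1-\xi,1+\xi]$, so they differ by at most $\xi$. The second and third differ by at most $\mathbb E[\mathbf 1_{\mathcal G^c}F_J(\mathbf z)]\le2k\zeta$. By Cauchy–Schwarz, the last two differ by at most the square root of the right side of (8). ∎

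### B.2 Proof of Proposition 1

From $T\le\Lambda/\varepsilon$ and (1) we get $k\ge\lfloor\theta_0\log m\rfloor\ge B$. From (4) and (1) we get $k\log|Z|\le\varepsilon n\log N\le m^{1-\gamma}$. Define

$$\phi=\frac{kT}{n}\in\Big[\frac{\theta_0}2,\theta_0\Big],\qquad \tau=\frac13\sqrt{\frac Bk},\qquad w=\frac{\phi\tau}{16}\ \ge\ \frac{\theta_0}{96}\sqrt{\frac{BT}{n}} .$$

**Placing the threshold.** Suppose that $n_1$ of the constant records support everything. Then

$$f_J(R)=\mu+\frac{8w}{\tau}V,\qquad \mu=\frac{n_1}n+\frac\phi2,\qquad V=\frac1k\sum_{i=1}^k\frac1t\sum_{l=1}^th_{Ji}(x_{il}).$$

Since $nw\ge\sqrt{Bk}/48\ge1$, we can choose an integer $n_1$ with $\mu\in[\theta+2w,\theta+3w)$. This choice is feasible, because $\mu-\phi/2\ge0$ and $\mu+\phi/2\le\theta+\phi\le1$. It yields

$$V\ge-\tau/8\ \Rightarrow\ f_J(R)\ge\theta+w,\qquad V\le-3\tau/8\ \Rightarrow\ f_J(R)<\theta . \tag{9}$$

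**Typical statements.** When the features are also random, $V$ is an average of $k$ independent symmetric variables in $[-1,1]$. Hoeffding's inequality gives

$$\Pr[V<-\tau/8]\le e^{-k\tau^2/128}=e^{-B/1152}=o(1).$$

By Markov's inequality and (9), condition 1 holds with $\eta=o(1)$ with probability $1-o(1)$ over the features.

**Rare statements.** Let $\mathcal A=\{u:\sum_iu_i\le-\tau k\}$. We bound its density from below.

A sum $X$ of $s$ independent fair signs has $\mathbb EX^4\le3s^2$. The Paley–Zygmund inequality and symmetry give $\Pr[X\le-\sqrt s/2]\ge3/32$. Form $B$ disjoint groups of $s=\lfloor k/B\rfloor\ge k/(2B)$ coordinates. If every group sums to at most $-\sqrt s/2$ and the leftover coordinates have nonpositive sum, then the total is at most $-\sqrt{Bk/8}\le-\tau k$. So the density of $\mathcal A$ is at least

$$\tfrac12(3/32)^B\ge e^{-4B}\ge m^{-\gamma/16}.$$

Since $m^{\kappa(b)}=1+o(1)$ and $k\zeta=o(1)$, Lemma 1 shows that, with probability $1-o(1)$ over the features, every DP mechanism satisfies

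$$\Pr[J\in O\mid u\in\mathcal A]=\Pr[J\in O]+o(1). \tag{10}$$

Now condition on the features, $J$ and $\mathbf z$, with $u\in\mathcal A$. The clusters remain independent, and $V$ has mean $\frac\alpha k\sum_iu_i\le-\tau/2$. Hoeffding's inequality and (9) give

$$\Pr[f_J(R)\ge\theta\mid u\in\mathcal A]\le e^{-B/1152}.$$

Set $\mathcal E=\{u\in\mathcal A\}\cap\{f_J(R)<\theta\}$. Condition 2 holds by definition. Conditioning on $\mathcal E$ in place of $u\in\mathcal A$ changes the left side of (10) by at most $e^{-B/1152}$, which proves condition 3.

Finally, if $x_l=z$ for all $l$, then $V=\frac1k\sum_iu_i$. The event $f_J(R)<\theta$ is then $\{u\in\mathcal A'\}$ for a fixed set $\mathcal A'\supseteq\mathcal A$, and Lemma 1 applies directly to $\mathcal A'$. ∎

### B.3 Proof of Lemma 2

Here $K(z,z')=\mathbf 1\{z=z'\}$, which gives the overlap bound.

For fixed $z$, let $A_z=\{y:P(y\mid z)>2e^{g\varepsilon}P(y)\}$. Averaging the privacy inequality over the other input gives

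$$P(A_z\mid z)\le e^{g\varepsilon}P(A_z)+\delta_g\le\tfrac12P(A_z\mid z)+\delta_g .$$

So $P(A_z\mid z)\le2\delta_g$. Since $|Z|\,P(z\mid y)=P(y\mid z)/P(y)$, this is the hiding claim. ∎

### B.4 Proof of Lemma 3

**Scheme properties.** By symmetry, $z$ is uniform and $h$ has the same law as $-h$. Given $z$, the coordinates of $x_l$ differ from those of $z$ independently, with a common probability

$$q\le\frac1{8r}+e^{-H^2/2}=\frac1{4r}.$$

Therefore $\alpha=(1-2q)^r\ge1/2$.

**Overlap.** $K(z,z')$ is the product of the $r$ normalized inner products of $z$ and $z'$ within the groups. If their absolute values average at most $1/2$, then $|K|\le2^{-r}$ by the AM–GM inequality. For uniform $z$, Hoeffding's inequality and a union bound over the $r$ signs show that the average exceeds $1/2$ with probability at most $2^re^{-d/8}$. Since $d\ge32r$,

$$\kappa(d/16)\le2^{-r}+2^re^{-d/16}\le2^{1-r}.$$

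It remains to prove hiding. Fix a $(g\varepsilon,\delta_g)$-DP function $Y$ and discard its values of probability zero. The likelihood ratio $\ell_y(\omega)=P(y\mid\omega)/P(y)$ is positive and smooth on $\mathbb R^d$, and has mean $1$ under $\pi^{\otimes d}$. We show that privacy bounds its logarithmic gradient, and that this prevents it from being large.

**Step 1: the gradient.** Differentiating the Gaussian density gives

$$\nabla\log\ell_y(\omega)=\sum_{l=1}^tv_l(y),\qquad v_l(y)=\mathbb E[G_l\mid Y=y,\omega].$$

Fix $\omega$ and $l$. Let $e(y)$ be a unit vector with $\langle e(y),v_l(y)\rangle=\|v_l(y)\|$, and put $X=\langle e(Y),G_l\rangle$. Then $\mathbb E[X\mid Y]=\|v_l(Y)\|$.

If $Y$ were computed from an independent copy of $G_l$, then $X$ would be standard normal. It would exceed $\sqrt{2L}$ with probability at most $e^{-L}=\delta$. Making this substitution changes only $x_l$, so privacy gives

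$$\Pr[X>\sqrt{2L}]\le e^{g\varepsilon}\delta+\delta_g\le2\delta_g .$$

We use Jensen's inequality, the bound $x_+\le4e^{x/4}$, and $\mathbb Ee^{\|G_l\|^2/4}=2^{d/2}$:

$$\begin{aligned}
\mathbb E\big(\|v_l(Y)\|-\sqrt{2L}\big)_+^2&\le\mathbb E\big[\|G_l\|^2\,\mathbf 1\{X>\sqrt{2L}\}\big]\\
&\le16d\delta_g+\mathbb E\big(\|G_l\|^2-8d\big)_+\\
&\le16d\delta_g+4e^{-d}\ \le\ 20d\delta_g .
\end{aligned}$$

The last step uses $e^{-d}\le\delta\le\delta_g$. By the triangle and Cauchy–Schwarz inequalities,

$$\|\nabla\log\ell_Y\|^2\le4t^2L+2t\sum_l\big(\|v_l(Y)\|-\sqrt{2L}\big)_+^2 .$$

Averaging over $\omega$, every event $A$ determined by $(\omega,Y)$ satisfies

$$\mathbb E\big[\|\nabla\log\ell_Y(\omega)\|^2\,\mathbf 1_A\big]\le4t^2L\Pr[A]+40t^2d\delta_g . \tag{11}$$

**Step 2: an entropy inequality.** Write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. For every constant $p>0$,

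$$\operatorname{Ent}(F)\le\mathbb E[F\log(F/p)-F+p].$$

Let $\psi\ge0$ be Lipschitz on $[-H,H]$, with maximum $v>0$. Take $p=v^2$ and use $\log(\psi/v)\le\psi/v-1$ to obtain

$$\operatorname{Ent}_\pi(\psi^2)\le\mathbb E_\pi\frac{(v-\psi)^2(v+2\psi)}{v}\le3\Big(\int_{-H}^H|\psi'|\Big)^2\le12H^2\,\mathbb E_{\mathrm{Unif}[-H,H]}(\psi')^2 . \tag{12}$$

The outer inequality is trivial if $\psi\equiv0$.

For $s>0$, put $\psi_y=(\sqrt{\ell_y}-e^{s/2})_+$. Along each line in coordinate direction $i$, its squared derivative is almost everywhere

$$\tfrac14\,\ell_y\,(\partial_i\log\ell_y)^2\,\mathbf 1\{\ell_y>e^s\}.$$

Entropy under a product measure is at most the sum of the expected one-coordinate entropies [15]. Apply (12) in each coordinate, and use $\mathrm{Unif}[-H,H]\le8r\pi$. With expectations under $\pi^{\otimes d}$, this gives

$$\operatorname{Ent}(\psi_y^2)\le\frac\lambda4\,\mathbb E\big[\ell_y\,\|\nabla\log\ell_y\|^2\,\mathbf 1\{\ell_y>e^s\}\big]. \tag{13}$$

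By Markov's inequality, $\psi_y$ is supported on a set of measure at most $e^{-s}$. Also $\psi_y^2\ge\ell_y/4$ wherever $\ell_y>e^{s+2}$. Jensen's inequality on the support of $\psi_y$ therefore gives

$$\operatorname{Ent}(\psi_y^2)\ge s\,\mathbb E\psi_y^2\ge\frac s4\,\mathbb E\big[\ell_y\,\mathbf 1\{\ell_y>e^{s+2}\}\big]. \tag{14}$$

**Step 3: the tail.** Let $Q(s)=\Pr[\ell_Y(\omega)>e^s]$ under the joint law of $(\omega,Y)$. Multiply (13) and (14) by $P(y)$, sum over $y$, and apply (11):

$$s\,Q(s+2)\le4\lambda t^2L\,Q(s)+40\lambda t^2d\delta_g .$$

Since $\lambda t^2L\le d/256$ and $L\ge1$, every $s\ge d/32$ satisfies

$$Q(s+2)\le\tfrac12Q(s)+5d\delta_g .$$

Iterate this $\lceil2L\rceil$ times. At $s_0=d/32+2\lceil2L\rceil$ we obtain

$$Q(s_0)\le\delta+10d\delta_g\le11d\delta_g .$$

Moreover $2e^{s_0}\le e^{d/16}$, because $d\ge256\lambda L$.

**Step 4: passing to the center.** Put $\bar\ell_y(z)=|Z|\,P(z\mid y)$. This is the conditional mean of $\ell_y(\omega)$ given $\operatorname{sign}(\omega)=z$ under $\pi^{\otimes d}$. By Bayes' rule, for any $(y,z)$ with $\bar\ell_y(z)>2e^{s_0}$,

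$$\Pr\big[\ell_Y(\omega)\le e^{s_0}\mid Y=y,\,z\big]\le\frac{e^{s_0}}{\bar\ell_y(z)}<\frac12 .$$

Consequently,

$$\Pr\big[\bar\ell_Y(z)>e^{d/16}\big]\le2Q(s_0)\le22d\delta_g ,$$

which is the hiding claim. ∎
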